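# On Necessary and Sufficient Conditions for Mixed-Integer Convex Programming Representability of Distributionally Favorable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Favorable Optimization (DFO) minimizes a best-case expected loss. Jiang and Xie gave sufficient conditions for its objective to be mixed-integer convex programming representable (MICP-R), and examples in which it is not. We give a condition that is both necessary and sufficient. Let the loss be a maximum of bi-affine pieces, and let the compact convex uncertainty set be definable in an o-minimal structure. Then the objective is MICP-R for all intercepts if and only if the support functions in its dual are affine on one common finite subdivision of the decision set. For $\ell_p$ balls with $p>1$ this is an explicit test on the slopes, whereas for $p=1$ it is coNP-hard to check. The same condition governs type-$\infty$ Wasserstein DFO for every sample, with a number of binary variables independent of the sample size.

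**Keywords.** Distributionally Favorable Optimization; Mixed-Integer Convex Programming Representability; Wasserstein Ambiguity Set; Complexity

## 1 Introduction

The subject of this paper is the Distributionally Favorable Optimization (DFO) problem

$$v^*=\min_{x\in\mathcal X}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[Q(x,\tilde\xi)].\tag{1}$$

If $\mathcal P$ consists of all distributions on an uncertainty set $\mathcal U\subseteq\mathbb R^m$, one obtains the singular DFO (sDFO) problem

$$v^*=\min_{x\in\mathcal X}\ \min_{\xi\in\mathcal U}\ Q(x,\xi).\tag{2}$$

We mainly consider convex piecewise affine losses

$$Q(x,\xi)=\max_{k\in[K]}\ [a_k(x)^\top\xi+b_k(x)],\tag{3}$$

whose *slopes* $a_k$ and *intercepts* $b_k$ are affine in $x$.

Jiang and Xie [9] studied when such problems are mixed-integer convex programming representable (MICP-R). For loss (3) on an $\ell_\infty$ ball, their Theorem 4 proves representability if all slopes coincide, or if the pieces use disjoint coordinates of $\xi$. Their Theorem 3 covers constant slopes and two cases on the $\ell_1$ ball. Each of these conditions restricts the slopes and leaves the intercepts arbitrary. We determine the weakest condition of this kind.

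Their non-representable instances of this model have $1<p<\infty$, but some condition is needed for every norm. For example, on $\mathcal X=[1,2]$,

$$\min_{|\xi|\le1}\max\{x\xi,\,1-\xi\}=\frac{x}{1+x}$$

is strictly concave, and hence not MICP-R by Lemma 1 below.

**Assumption 1.** The sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U$ are nonempty, compact and convex, and $\mathcal X$ has nonempty interior.

The last requirement can be met by passing to the affine hull of $\mathcal X$.

### 1.1 Relevant Literature

The closest work is [9], from which we take the models and the dual formula for the objective. Optimistic counterparts appear earlier in [3].

The MICP-R notion and its midpoint obstruction are due to Lubin, Vielma and Zadik [10]. Xu, Wei and Yu [15, Theorem 3.3] recently showed that a lower semicontinuous function, bounded above on a compact domain, is MICP-R exactly when it is a minimum of finitely many closed convex functions. That result does not identify the DFO data for which such a decomposition exists.

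Sublevel sets of (2) over a box are also studied in interval analysis. Independent coefficients give orthant-wise polyhedral solution sets [12], dependent coefficients can give curved ones [2], and rank-one dependence preserves linear shape [13]. The substitution behind the sufficiency half of our Theorem 2(i) is familiar from this literature. Our main contribution is the necessity direction.

### 1.2 Contributions

The main result, Theorem 1, characterizes representability for a class of uncertainty sets that includes all $\ell_p$ balls and all semialgebraic sets. Theorems 2 and 3 specialize it to balls and polytopes, and Theorem 4 derives a consequence for complexity. Theorem 5 shows that averaging over a sample never repairs a failure of the criterion. Table 1 compares the results with [9]. Its last two rows are elementary and complete the comparison.

**Table 1.** Conditions for MICP-R. For convex losses, representability is required for all intercepts.

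| Setting | Jiang and Xie [9] | Necessary and sufficient condition |
|---|---|---|
| Convex loss, tame $\mathcal U$ | Results stated for balls | Cellwise affinity (Theorem 1) |
| Convex loss, $p=\infty$ | Sufficient conditions | Each slope column has fixed direction or fixed sign (Theorem 2) |
| Convex loss, $1<p<\infty$ | Constant slopes; a counterexample | $A(x)=\alpha(x)C$, or $A(x)=v(x)c^\top$ with $v\ge0$ (Theorem 2) |
| Convex loss, $p=1$ or a polytope | Sufficient conditions for $p=1$ | Finitely many dual multipliers suffice (Theorem 3) |
| Convex loss, type-$\infty$ Wasserstein | As above | As above, for every sample (Theorem 5) |
| Concave loss, $1<p<\infty$ | A counterexample | Each active slope has fixed direction (Proposition 2) |
| Finite support, all MICP-R losses | Polytopes suffice; a counterexample | The closed convex hull of $\mathcal P$ is a polytope (Proposition 3) |

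**Organization.** Section 2 collects the tools. Sections 3 and 4 treat sDFO (2) and DFO (1), respectively. Section 5 concludes.

**Notation.** We write $[K]=\{1,\dots,K\}$, $e$ for the all-ones vector, $e_k$ for a unit vector, $\Delta$ for the probability simplex in $\mathbb R^K$, and $\|\cdot\|_*$ for the dual of $\|\cdot\|_p$. The matrix $A(x)\in\mathbb R^{K\times m}$ has rows $a_k(x)^\top$ and columns $A^i(x)$. A vector- or matrix-valued affine map has *fixed direction* if it equals $\alpha(x)c$, with $\alpha$ scalar and affine and $c$ constant. A column has *fixed sign* if $A^i(x)\ge0$ on all of $\mathcal X$ or $A^i(x)\le0$ on all of $\mathcal X$. Segments are nondegenerate.

## 2 The MICP-R Notion and Tests for Convexity

### 2.1 The MICP-R Notion

**Definition 1** ([9, 10]). A set $S$ is MICP-R with $d$ integer variables if there is a closed convex set $M$ such that $S=\{x:(x,w,z)\in M\text{ for some real vector }w\text{ and some }z\in\mathbb Z^d\}$. A function on a compact convex domain is MICP-R if its epigraph is.

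**Lemma 1** ([10, Lemma 4.1], [15]).

(i) If $S$ contains $w$ points whose pairwise midpoints lie outside $S$, then every formulation of $S$ has $2^d\ge w$. In particular, a function that is strictly concave on a segment of its domain is not MICP-R.

(ii) A union of epigraphs of $R$ continuous convex functions with compact convex domains is MICP-R with $\lceil\log_2R\rceil$ binary variables.

*Proof.* (i) If two points have integer vectors that agree modulo 2, their midpoint is in $S$. (ii) Truncate the epigraphs at a common large height and label them with distinct binary vectors. Take the convex hull of the labelled sets and add the upward ray. ∎

**Lemma 2.** A concave function $f:\mathbb R^n\to\mathbb R$ is MICP-R on $\mathcal X$ if and only if it is a minimum of finitely many affine functions on $\mathcal X$.

*Proof.* Sufficiency follows from Lemma 1(ii). For necessity, let $x,x'\in\operatorname{int}\mathcal X$ be points of differentiability. If the midpoint of $(x,f(x))$ and $(x',f(x'))$ is in the epigraph, then $f$ is affine on $[x,x']$. The tangent function at $x$ then touches $f$ at $x'$, so the two tangents coincide. By Lemma 1(i), only finitely many tangents occur. Their minimum equals $f$ on a dense subset of $\mathcal X$, and hence on $\mathcal X$. ∎

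**Lemma 3.** Let $G$ be $C^2$ near $(x_0,y_0)\in\operatorname{int}\mathcal X\times\mathbb R^K$, with $\nabla^2G(x_0,y_0)\not\succeq0$. Then, for all affine maps $b$ in a nonempty open set, $G(x,b(x))$ is strictly concave on a segment of $\mathcal X$.

*Proof.* Choose a direction $(d,w)$ of negative curvature, perturbed so that $d\ne0$. Choose an affine $b$ with $b(x_0+sd)=y_0+sw$. The second derivative of $s\mapsto G(x_0+sd,b(x_0+sd))$ is negative at $s=0$, and it is continuous in $(s,b)$. ∎

### 2.2 Tame Functions

A set or function is *tame* if it is definable in an o-minimal expansion of the real field. Semialgebraic sets are tame, and so are all $\ell_p$ balls by Wilkie's theorem [14]. Within a fixed structure, the following facts hold [6, 7].

- Sets defined from tame sets by first-order formulas are tame.
- A tame set has finitely many connected components. If it has empty interior, it is nowhere dense.
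- (*Cell decomposition.*) Given finitely many tame functions on $\mathbb R^D$, the space can be partitioned into finitely many tame $C^2$ manifolds, here called *strata*, on each of which the functions are $C^2$. Strata of dimension $D$ are open. A stratum of dimension $D-1$ is, for some $j$, a $C^2$ graph $z_j=\gamma(z_1,\dots,z_{j-1})$ over an open set in the other $D-1$ coordinates.

A Hessian does not detect concave kinks. The next lemma shows that, for a function convex in $y$, these kinks lie above a negligible set of $x$.

**Lemma 4.** Let $F:\mathbb R^n\times\mathbb R^K\to\mathbb R$ be continuous, tame and convex in $y$. There are a dense open set $\Omega$ on which $F$ is $C^2$ and a closed nowhere dense set $Z\subseteq\mathbb R^n$ with the following property. If an open ball $V$ misses $Z$ and $\nabla^2F\succeq0$ on $\Omega\cap(V\times\mathbb R^K)$, then $F$ is convex on $V\times\mathbb R^K$.

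*Proof.* Put $z=(x,y)$ and $D=n+K$. Apply cell decomposition to $F$ and its $K$ right partial derivatives in $y$. Let $\Omega$ be the union of the open strata. Project onto $\mathbb R^n$ the $(D-1)$-dimensional strata with $j\le n$, and let $Z$ be the closure of the union of these projections. Each projection lies in a graph, so $Z$ is nowhere dense.

**Step I.** Let $\bar z\in V\times\mathbb R^K$ lie on a stratum of dimension $D-1$. Then $j>n$, so $F$ is convex in $z_j$. Write the stratum as $z_j=\gamma(z')$, where $z'$ collects the other coordinates. Let $\mu(z')$ be the right derivative of $F$ in $z_j$ on the stratum. Near $\bar z$,

$$F(z',z_j)\ge F(z',\gamma(z'))+\mu(z')\,(z_j-\gamma(z')).$$

The right side is differentiable and equals $F$ at $\bar z$.

**Step II.** Fix a direction. Almost every line in this direction misses the strata of dimension at most $D-2$, since their projections along it are null. By Fubini's theorem, almost every such line meets the $(D-1)$-dimensional strata in a null set, which is finite by tameness.

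On the part of such a line inside $V\times\mathbb R^K$, the function $F$ is convex between the crossings. At each crossing, Step I shows that the left derivative is at most the right derivative. Hence $F$ is convex on that part of the line. Continuity extends this to all lines. ∎

## 3 sDFO with Convex Piecewise Affine Functions

Treating the intercepts as a separate argument, define

$$F(x,y)=\min_{\xi\in\mathcal U}\max_{k\in[K]}[a_k(x)^\top\xi+y_k],\qquad \varphi(x,\lambda)=\min_{\xi\in\mathcal U}\lambda^\top A(x)\xi .$$

The objective of sDFO (2) is $f_b(x)=F(x,b(x))$. Both functions are continuous, $F$ is convex in $y$, and $\varphi$ is concave in $x$. Also, $F(x,y+te)=F(x,y)+t$.

**Lemma 5.** (i) For all $x$, $y$ and $\lambda\in\Delta$,

$$F(x,y)=\max_{\lambda\in\Delta}[\lambda^\top y+\varphi(x,\lambda)],\qquad \varphi(x,\lambda)=\min_y[F(x,y)-\lambda^\top y].\tag{4}$$

(ii) For a convex set $C$, the function $F$ is convex on $C\times\mathbb R^K$ if and only if $\varphi(\cdot,\lambda)$ is affine on $C$ for every $\lambda\in\Delta$.

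(iii) Let $F$ be differentiable and convex near $(x_0,y_0)$, and let $\lambda_0$ attain the maximum in (4) at that point. Then $\varphi(\cdot,\lambda_0)$ is affine near $x_0$.

*Proof.* (i) The first identity is the minimax theorem, as in [9, Lemma 3]. It gives $\varphi(x,\lambda)\le F(x,y)-\lambda^\top y$. Equality holds for $y=-A(x)\xi$ with $\xi$ attaining $\varphi(x,\lambda)$, because then $F(x,y)\le0$.

(ii) If $F$ is convex, then $\varphi(\cdot,\lambda)$ is convex by partial minimization. It is also concave, hence affine. The converse follows from the first identity.

(iii) Let $T$ be the tangent function of $F$ at $(x_0,y_0)$. Its $y$-gradient is $\lambda_0$. Let $\xi_0$ attain $F(x_0,y_0)$, and put $y(x)=y_0-(A(x)-A(x_0))\xi_0$. Near $x_0$,

$$T(x,y(x))\le F(x,y(x))\le F(x_0,y_0)=T(x_0,y(x_0)).$$

An affine function with a local maximum is constant, so equality holds throughout. Thus $y(x)$ is a local, and hence global, minimizer of $F(x,y)-\lambda_0^\top y$. By (4), $\varphi(x,\lambda_0)=F(x_0,y_0)-\lambda_0^\top y(x)$. ∎

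### 3.1 sDFO (2) with a Tame Uncertainty Set

**Definition 2.** The pair $(A,\mathcal U)$ is *cellwise affine* if $\mathcal X$ is a finite union of compact convex sets, called *cells*, such that $\varphi(\cdot,\lambda)$ is affine on every cell for every $\lambda\in\Delta$. The least number of cells is $R(A,\mathcal U)$, with $R(A,\mathcal U)=\infty$ if no such cover exists.

The cells must not depend on $\lambda$. In the introductory example, each function $\varphi(x,\lambda)=-|\lambda_1x-\lambda_2|$ has at most two affine pieces, but its kink moves with $\lambda$.

**Theorem 1.** Let $\mathcal U$ be tame. The following are equivalent:

(i) $f_b$ is MICP-R on $\mathcal X$ for every affine $b$;

(ii) no $f_b$ is strictly concave on a segment of $\mathcal X$;

(iii) $(A,\mathcal U)$ is cellwise affine.

If these conditions hold, every $f_b$ has a formulation with $\lceil\log_2R(A,\mathcal U)\rceil$ binary variables. If they fail, there is a nonempty open set of intercepts $b$ for which $f_b$ is not MICP-R.

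*Proof.* Under (iii), $f_b$ is convex on each cell by Lemma 5(ii). Lemma 1 then gives (iii)⇒(i)⇒(ii) and the variable count.

The function $F$ is tame, so take $\Omega$ and $Z$ from Lemma 4. If $\nabla^2F\not\succeq0$ at some point of $\Omega\cap(\operatorname{int}\mathcal X\times\mathbb R^K)$, Lemma 3 gives an open set of intercepts violating (ii), and hence (i). It remains to prove (iii) when there is no such point.

Let $W$ be the set of $x\in\mathbb R^n$ that lie in an open ball $V$ with $F$ convex on $V\times\mathbb R^K$. This set is open and tame, so it has finitely many components $W_1,\dots,W_R$. By Lemma 4, it contains $\operatorname{int}\mathcal X\setminus Z$, which is dense in $\mathcal X$.

Fix $r$ and $\lambda$. By Lemma 5(ii), $\varphi(\cdot,\lambda)$ is locally affine on the connected open set $W_r$, so it equals a single affine function $\ell$ there. Concavity gives $\varphi(\cdot,\lambda)\le\ell$ on $\mathbb R^n$ and $\varphi(\cdot,\lambda)\ge\ell$ on $\operatorname{conv}W_r$. Therefore the sets $\mathcal X\cap\operatorname{cl}\operatorname{conv}W_r$ are cells that cover $\mathcal X$. ∎

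Since $F$ is nondecreasing in $y$, the same cells work for continuous convex intercepts. They also work for the Hurwicz model of [9], whose worst-case term is convex.

**Example 1 (tameness cannot be dropped).** Let $\mathcal X=[0,1]$, $A(x)\xi=(\xi_1+x\xi_2,\ \xi_3+x\xi_4)$ and $\lambda=(s,1-s)$. The functions $\lambda^\top A(x)\xi$, for $\xi\in\mathbb R^4$, are exactly the bi-affine functions of $(x,s)$. For $j\ge1$, take nonzero $C^2$ functions $\rho_j\ge0$ with disjoint supports in $(0,1)$ and $C^2$ norms at most $2^{-j}$. The two functions

$$\varphi_\pm(x,s)=-s^2\pm\sum_j\rho_j(s)(x-2^{-j})$$

are affine in $x$ and concave in $s$ on $[0,1]^2$. Their tangents in $s$ are bi-affine. Let $\mathcal U$ be the convex hull of the corresponding vectors $\xi$. Then

$$\varphi=\min\{\varphi_+,\varphi_-\}=-s^2-\sum_j\rho_j(s)\,|x-2^{-j}|,$$

so $R(A,\mathcal U)=\infty$.

Define jointly convex functions $F_\pm$ from $\varphi_\pm$ by (4). At every $s$, the function $\varphi(x,\cdot)$ agrees to first order with one of $\varphi_\pm(x,\cdot)$. A maximizer in (4) for $F$ is therefore a maximizer, with the same value, for one of $F_\pm$. Hence $F=\min\{F_+,F_-\}$ on $\mathcal X\times\mathbb R^2$, and every $f_b$ is MICP-R.

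### 3.2 sDFO (2) with an $\ell_p$ Ball, $p>1$

Let $\mathcal U=\{\xi:\|\xi-\xi^0\|_p\le\theta\}$ with $\theta>0$. Then

$$\varphi(x,\lambda)=\lambda^\top A(x)\xi^0-\theta\|A(x)^\top\lambda\|_*,$$

so cellwise affinity depends on neither $\xi^0$ nor $\theta$. For $1<p<\infty$ and an affine map $u$, we use the implication

$$\|u(x)\|_*\text{ is affine on an open ball}\ \Longrightarrow\ u\text{ has fixed direction}.\tag{5}$$

Indeed, any two values of $u$ on the ball give equality in the triangle inequality, so they are parallel by strict convexity of the norm.

**Theorem 2.** (i) For $p=\infty$, every $f_b$ is MICP-R if and only if each column of $A$ has fixed direction or fixed sign.

(ii) For $1<p<\infty$, every $f_b$ is MICP-R if and only if either $A(x)=\alpha(x)C$ has fixed direction, or $A(x)=v(x)c^\top$ with $v$ affine and nonnegative on $\mathcal X$. In that case $R(A,\mathcal U)\le2$.

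*Proof.* By Theorem 1, it suffices to characterize cellwise affinity.

**Part (i).** Here $\|A(x)^\top\lambda\|_*=\sum_i|\lambda^\top A^i(x)|$. A column of fixed sign contributes an affine term on $\mathcal X$. A column $\alpha_i(x)c^i$ contributes $|\lambda^\top c^i||\alpha_i(x)|$. The hyperplanes $\alpha_i=0$ therefore cut $\mathcal X$ into cells.

Conversely, suppose cells exist. A sum of convex functions is affine only if every summand is, so each $|\lambda^\top A^i(x)|$ is affine on each cell. Fix $i$.

*Case 1: $A^i(x)$ has a positive and a negative entry for some $x\in\mathcal X$.* The same then holds for $c=A^i(x_0)$ at an interior point $x_0$ of some cell. Let $\lambda\in\Delta\cap c^\perp$. On that cell, $|\lambda^\top A^i(x)|$ is affine, nonnegative and zero at $x_0$, so $\lambda^\top A^i\equiv0$. Since $c^\perp$ contains a strictly positive vector, these $\lambda$ span $c^\perp$. Thus $A^i(x)\in\mathbb Rc$ for all $x$.

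*Case 2: each $x\in\mathcal X$ has $A^i(x)\ge0$ or $A^i(x)\le0$.* If the sign is not fixed, then $\alpha=e^\top A^i$ takes both signs on $\mathcal X$, so the hyperplane $\alpha=0$ meets $\operatorname{int}\mathcal X$. The column vanishes on this intersection, hence on the whole hyperplane. It is therefore $\alpha(x)$ times a constant vector.

**Part (ii).** For the two stated forms, $\|A(x)^\top\lambda\|_*$ equals $|\alpha(x)|\|C^\top\lambda\|_*$ and $\|c\|_*\lambda^\top v(x)$, respectively. These need at most two cells.

Conversely, let $L$ be the linear span of the matrices $A(x)^\top$. By (5), $S\lambda$ and $T\lambda$ are linearly dependent for all $S,T\in L$ and $\lambda\in\Delta$. The $2\times2$ minors expressing this are homogeneous polynomials, so dependence holds for all $\lambda\in\mathbb R^K$. We now use a standard argument on locally dependent operators (cf. [5]).

Suppose some $S\in L$ has rank at least two. For $T\in L$, write $T\lambda=\tau(\lambda)S\lambda$ outside $\ker S$. If $S\lambda$ and $S\mu$ are independent, linearity gives $\tau(\lambda)=\tau(\lambda+\mu)=\tau(\mu)$. Any two vectors outside $\ker S$ admit a common such $\mu$. Hence $\tau$ is constant, $T$ is a multiple of $S$, and $A$ has fixed direction.

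Otherwise all nonzero members of $L$ have rank one. Evaluating two of them at a vector outside both kernels shows that their ranges coincide. Thus $A(x)=v(x)c^\top$ with $c\ne0$. By Part (i) for one column, $v$ has fixed direction or fixed sign. After replacing $c$ by $-c$ if necessary, this gives one of the stated forms. ∎

For rational data and a polytope $\mathcal X$, both tests take polynomial time, using rank computations and linear programs.

The two conditions of [9, Theorem 4] are the cases of Part (i) in which all columns have direction $e$, or each column has the direction of a unit vector. A simple case outside both is the absolute loss $|\xi^\top x+\beta|$, whose columns have direction $(1,-1)$.

The next corollary shows that the variable count in Theorem 1 is attained.

**Corollary 1.** Let $p=\infty$ and let $A$ satisfy Theorem 2(i). Write the columns without fixed sign as $\alpha_i(x)c^i$, $i\in I$. Let $R\le\min\{2^m,(m+1)^n\}$ be the number of full-dimensional regions into which the hyperplanes $\alpha_i=0$ cut $\mathcal X$. Then $R(A,\mathcal U)=R$. If the intercepts $y$ are themselves decision variables in a sufficiently large box, the least number of integer variables in a formulation of $F$ is $\lceil\log_2R\rceil$.

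*Proof.* Only the lower bounds remain. Choose $\lambda\in\Delta$ with $\lambda^\top c^i\neq0$ for all $i\in I$, and an interior point $x^r$ of each region. For $r\ne s$, some $\alpha_i$ changes sign between $x^r$ and $x^s$. Hence $\varphi(\cdot,\lambda)$ lies strictly above its chord at their midpoint, and no cell contains both points.

By (4), choose $y^r$ with $F(x^r,y^r)=\lambda^\top y^r+\varphi(x^r,\lambda)$. Since $F(x,y)\ge\lambda^\top y+\varphi(x,\lambda)$, the corresponding points of the graph of $F$ have all their pairwise midpoints outside the epigraph. Apply Lemma 1(i). ∎

### 3.3 sDFO (2) with a Polyhedral Uncertainty Set

Let $\mathcal U=\operatorname{conv}\{u^1,\dots,u^M\}$, which includes the case $p=1$. Then (4) is the linear program

$$F(x,y)=\max\{\lambda^\top y+\beta:\ \lambda\in\Delta,\ \beta\le\lambda^\top A(x)u^j\ \ \forall j\in[M]\}.$$

A *basis* $B$ is a choice of $K$ inequalities that, taken as equations together with $e^\top\lambda=1$, form a nonsingular system for some $x$. Its solution $(\lambda_B(x),\beta_B(x))$ is a rational function of $x$.

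Let $\Omega_B$ be the interior of the semialgebraic set of $(x,y)$ at which $B$ is nonsingular and its solution is optimal. An optimal vertex always exists, so the sets $\Omega_B$ cover $\mathbb R^{n+K}$ up to a null set. On $\Omega_B$,

$$F(x,y)=\lambda_B(x)^\top y+\beta_B(x),\qquad \beta_B(x)=\varphi(x,\lambda_B(x)).\tag{6}$$

Call $B$ *relevant* if $\Omega_B$ meets $\operatorname{int}\mathcal X\times\mathbb R^K$.

**Theorem 3.** For a polytope $\mathcal U$, the following are equivalent:

(i) every $f_b$ is MICP-R;

(ii) $\lambda_B$ is constant for every relevant basis $B$;

(iii) there is a finite set $\Lambda\subseteq\Delta$ such that $F(x,y)=\max_{\lambda\in\Lambda}[\lambda^\top y+\varphi(x,\lambda)]$ on $\mathcal X\times\mathbb R^K$.

In particular, if every $f_b$ is MICP-R, then every $f_b$ is piecewise affine.

*Proof.* Assume (i) and let $B$ be relevant. By Theorem 1 and Lemma 5(ii), $F$ is convex on some open ball in $\Omega_B$. By (6), the $yy$-block of its Hessian is zero. Positive semidefiniteness forces the mixed block, which is the Jacobian $D\lambda_B$, to vanish on that ball. So the rational map $\lambda_B$ is constant.

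Assume (ii) and let $\Lambda$ consist of these constants. The identity in (iii) holds on a dense set by (6), and hence everywhere by continuity.

Under (iii), each $f_b$ is piecewise affine, so Theorem 1(ii) holds. ∎

Unlike the conditions of Theorem 2, this condition is hard to recognize.

**Proposition 1.** For $p=1$, rational $A$ and a rational polytope $\mathcal X$, deciding whether every $f_b$ is MICP-R is coNP-hard.

*Proof.* We reduce from the following coNP-complete problem [8].

> **Polytope containment.** Given a polytope $P\subseteq\mathbb R^d$ described by inequalities, and $V=\operatorname{conv}\{v^1,\dots,v^M\}$, is $P\subseteq V$?

We may assume $P\neq\emptyset$. Let $\mathcal X=P\times[-1,1]$, regarded within its affine hull, with points $x=(u,s)$. Let $T$ bound the absolute values of all coordinates in $\mathcal X$ and $V$. Take as columns of $A(x)$ the vectors $(w,-w)+Te$, for $w=x$ and for all $w=(v^j,\pm1)$. They are nonnegative on $\mathcal X$.

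For $\lambda=(\lambda^+,\lambda^-)\in\Delta$, the vector $(\mu,\nu)=\lambda^+-\lambda^-$ ranges over a neighborhood of zero. With $h(\mu)=\max_j\mu^\top v^j$ and $\mathcal U$ the unit $\ell_1$ ball,

$$\varphi(x,\lambda)=-T-\max\{\mu^\top u+\nu s,\ h(\mu)+|\nu|\}.$$

If $P\subseteq V$, this does not depend on $x\in\mathcal X$, and one cell suffices.

Otherwise, choose $u\in P$ and $\mu$ with $\gamma=\mu^\top u-h(\mu)>0$. Given $s_0\in(-1,1)$, set $\nu=\gamma/(1-s_0)$ and scale $(\mu,\nu)$ down. The resulting function of $s$ has a kink at $s_0$. No cell can then contain a subsegment of $\{u\}\times[-1,1]$, so finitely many cells do not suffice. Theorem 1 completes the reduction. ∎

The number of cells also determines the complexity of problems assembled from a given slope matrix. Fix rational polytopes $\mathcal X,\mathcal U$ and a rational $A$.

> **Block sDFO.** Given a rational polytope $\mathcal Y\subseteq\mathcal X^J\times\mathbb R^{n'}$ described by inequalities, with points $w=(x^1,\dots,x^J,w')$, and rational affine maps $b^1,\dots,b^J$, decide whether
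> $$\min_{w\in\mathcal Y}\ \min_{\xi\in\mathcal U^J}\ \max_{j\in[J],\,k\in[K]}\ [a_k(x^j)^\top\xi^j+b^j_k(w)]\le0.$$

This is sDFO (2) with block-diagonal slopes. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial inequalities over the reals.

**Theorem 4.** Block sDFO is solvable in polynomial time if $R(A,\mathcal U)=1$. It is NP-complete if $1<R(A,\mathcal U)<\infty$, and $\exists\mathbb R$-complete if $R(A,\mathcal U)=\infty$.

Given Theorem 3, the first two cases are instances of the dichotomy for semilinear constraints in [4]. The third follows the principle of [11] that curved equations cause $\exists\mathbb R$-hardness. We give direct proofs.

*Proof.* The question is whether some $w\in\mathcal Y$ satisfies $F(x^j,b^j(w))\le0$ for all $j$. It belongs to $\exists\mathbb R$ by the definition of $F$.

**Case 1: $R(A,\mathcal U)<\infty$.** The constants $\lambda_B$ are rational, so $F$ is piecewise affine with rational pieces on $\mathcal X\times\mathbb R^K$. There the set $\{F\le0\}$ is a fixed finite union of rational polyhedra, which gives membership in NP. With one cell, $F$ is convex and the problem is a linear program.

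With more cells, $F$ is not convex, so it has a concave kink on a rational line. That is, there are rational $z_0,d,c_0,c_1$ and $c_2>0$ such that, for $s\in[-1,1]$, we have $z_0+sd\in\mathcal X\times\mathbb R^K$ and

$$F(z_0+sd)=c_0+c_1s-c_2|s|.$$

Adding $(c_2-c_0-c_1s)e$ to the intercepts turns the block constraint into $|s|=1$. This encodes the feasibility of binary programs, which is NP-hard.

**Case 2: $R(A,\mathcal U)=\infty$.** Some relevant $B$ has nonconstant $\lambda=\lambda_B$. Put $\beta=\beta_B$ and $\sigma_j(x)=\lambda(x)^\top A(x)u^j-\beta(x)$. Choose a rational point $(x_0,y_0)\in\Omega_B$ with $x_0\in\operatorname{int}\mathcal X$, such that each $\lambda_k$ and each $\sigma_j$ is either nonzero at $x_0$ or identically zero. Shifting $y_0$ along $e$, assume $F(x_0,y_0)=0$.

Let the rational convex combination $\xi_0=\sum_j\mu_ju^j$ attain $F(x_0,y_0)$. Put $q=y_0+A(x_0)\xi_0\le0$ and $y(x)=q-A(x)\xi_0$. Then

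$$\lambda(x)^\top y(x)+\beta(x)=\sum_kq_k\lambda_k(x)-\sum_j\mu_j\sigma_j(x).$$

At $x_0$, the left side is zero and all terms $q_k\lambda_k$ and $-\mu_j\sigma_j$ are nonpositive. Each term therefore vanishes at $x_0$, and hence identically. By (6), there are a rational box $V\subseteq\mathcal X$ around $x_0$ and a rational $\delta>0$ such that

$$F(x,y(x)+z)=\lambda(x)^\top z\qquad(x\in V,\ \|z\|_\infty\le5\delta).$$

Fix $k$ with $\lambda_k$ nonconstant, and rational $l$ and $\kappa>0$ with $[l,l+2\kappa]\subseteq\lambda_k(V)\subseteq[0,1]$. For $|v|\le2$ and $|r|\le3$, two blocks with the same $x\in V$ and $z=\pm\delta(ve_k-re)$ impose exactly $r=\lambda_k(x)v$. For $s,t\in[1/2,2]$, four blocks can thus impose

$$\lambda_k(x)=l+\kappa s,\qquad \lambda_k(x)\,t=lt+\kappa.$$

These equations have a solution $x\in V$ if and only if $st=1$. Deciding systems of equations $s=1$, $s+t=u$ and $st=1$ over $[1/2,2]$ is $\exists\mathbb R$-complete [1, Theorem 7]. Placing the linear equations in $\mathcal Y$ completes the reduction. ∎

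## 4 DFO with Ambiguity Sets

### 4.1 DFO (1) with a Type-$\infty$ Wasserstein Ball

Let $\mathcal P$ be the type-$\infty$ Wasserstein ball of radius $\theta>0$ around the empirical distribution of $\zeta^1,\dots,\zeta^N$, with support $\mathbb R^m$ and ground norm $\ell_p$. Let $\mathcal U=\{\xi:\|\xi\|_p\le\theta\}$. By the standard reformulation [9, Section 4.1], the objective for loss (3) is $G(x,b(x))$, where

$$G(x,y)=\frac1N\sum_{j\in[N]}F(x,y+A(x)\zeta^j).$$

In principle, the curvatures of different summands could cancel. The next lemma excludes this for polytopes. A *step function* is a function that is constant on each open region of a finite hyperplane arrangement.

**Lemma 6.** Let $h$ be a step function on $\mathbb R^K$ and let $w^1,\dots,w^N\in\mathbb R^K$. If $\sum_jh(y+w^j)=0$ almost everywhere, then $h=0$ almost everywhere.

*Proof.* We use induction on $K$, the case $K=0$ being trivial. Suppose $h\neq0$ on an unbounded region, and let $d\ne0$ be a recession direction of that region. For almost every $y$, the limit of $h(y+td)$ as $t\to\infty$ exists. It depends only on the position of $y$ relative to the hyperplanes parallel to $d$. It thus defines a nonzero step function on $\mathbb R^K/\mathbb Rd$ that satisfies the same equation, contradicting the induction hypothesis.

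So $h$ vanishes almost everywhere outside a bounded set, and its Fourier transform $\hat h$ is entire. We have $\hat h(\omega)\sum_j\exp(\mathrm i\,\omega^\top w^j)=0$. The sum is nonzero near $\omega=0$, so $\hat h\equiv0$. ∎

**Theorem 5.** Fix any $p\in[1,\infty]$, any $\theta>0$ and any sample $\zeta^1,\dots,\zeta^N$. The objective of DFO (1) with loss (3) is MICP-R for every affine $b$ if and only if $(A,\mathcal U)$ is cellwise affine. In that case $\lceil\log_2R(A,\mathcal U)\rceil$ binary variables suffice, regardless of $N$. Otherwise, representability fails on a nonempty open set of intercepts.

*Proof.* If cells exist, every summand of $G(x,b(x))$ is convex on each cell, and Lemma 1(ii) applies. By Lemmas 1 and 3, it remains to derive cellwise affinity from the following property:

**(H)** $\nabla^2G\succeq0$ on every open subset of $\operatorname{int}\mathcal X\times\mathbb R^K$ on which $G$ is $C^2$.

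Property (H) passes to any nonempty subset of the rows, since the other rows can be made inactive by taking their $y_k$ very negative.

**Step I: $\mathcal U$ is a polytope.** This covers $p\in\{1,\infty\}$, and also $m=1$. If the pair is not cellwise affine, Theorems 1 and 3 give a relevant basis $B^*$ with $\lambda_{B^*}$ nonconstant. Choose $x_0\in\operatorname{int}\mathcal X$ such that:

- $x_0$ lies in the projection of $\Omega_{B^*}$, and $D\lambda_{B^*}(x_0)\ne0$;
- $(x_0,y)\in\bigcup_B\Omega_B$ for almost every $y$;
- all bases are nonsingular at $x_0$, and maps $\lambda_B$ that agree at $x_0$ are identical.

The first requirement holds on a nonempty open set, and the others hold almost everywhere.

Put $H(y)=D\lambda_B(x_0)$ when $(x_0,y)\in\Omega_B$. By the third requirement, $H(y)$ is determined by $\nabla_yF(x_0,y)=\lambda_B(x_0)$. Since $F(x_0,\cdot)$ is piecewise affine, the entries of $H$ agree almost everywhere with step functions. By the first requirement, they are not all zero.

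Lemma 6 now yields a $y$ such that each point $(x_0,y+A(x_0)\zeta^j)$ lies in some $\Omega_B$ and

$$\sum_jH(y+A(x_0)\zeta^j)\ne0.$$

By (6), $G$ is smooth near $(x_0,y)$. Its Hessian there has a zero $yy$-block and a nonzero mixed block, contradicting (H).

**Step II: $1<p<\infty$, one row.** With row $k$ alone, $G$ is an affine function minus $\theta\|a_k(x)\|_*$. It is concave, and it is $C^2$ on a dense open set. By (H), it is affine on some open ball, so (5) gives $a_k(x)=\alpha_k(x)c_k$.

**Step III: $1<p<\infty$, two rows.** Consider two nonzero rows, numbered 1 and 2, with $c_1$ and $c_2$ linearly independent. We claim that $\alpha_1$ and $\alpha_2$ are proportional.

Keep only these rows, and put $d_j(x)=(a_1(x)-a_2(x))^\top\zeta^j$. Choose $x_0\in\operatorname{int}\mathcal X$ with $\alpha_1(x_0)\alpha_2(x_0)\ne0$, at which distinct functions $d_j$ take distinct values. We have

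$$F(x,y)=y_2+\max_{s\in[0,1]}[s(y_1-y_2)+\psi(x,s)],\qquad \psi(x,s)=-\theta\|sa_1(x)+(1-s)a_2(x)\|_*.$$

For $x$ near $x_0$, the function $\psi$ is $C^1$ and strictly concave in $s$. Hence $\tau_0(x)=-\partial_s\psi(x,0)$ and $\tau_1(x)=-\partial_s\psi(x,1)$ are continuous, and $\tau_0<\tau_1$. If $\tau_0<y_1-y_2<\tau_1$, the maximizer lies in $(0,1)$. If $y_1-y_2>\tau_1$, the maximizer is $1$, and $F=y_1-\theta|\alpha_1(x)|\|c_1\|_*$ is locally affine.

Number the samples so that $d_1(x_0)$ is smallest. Choose $y$ such that, at $x_0$,

$$\tau_0<y_1-y_2+d_1<\tau_1,\qquad y_1-y_2+d_j>\tau_1\quad\text{whenever }d_j\not\equiv d_1.$$

If $d_j\equiv d_1$, then $A(x)(\zeta^j-\zeta^1)$ is a multiple of $e$, so summands $j$ and $1$ differ by an affine function. Near $(x_0,y)$, therefore, $G$ is an affine function plus a positive multiple of $F(x,y+A(x)\zeta^1)$.

Since $F$ is $C^2$ on a dense open set, (H) gives a small ball on which $F$ is $C^2$ and convex and the maximizer lies in $(0,1)$. By Lemma 5(iii) and (5), the map $s\alpha_1(x)c_1+(1-s)\alpha_2(x)c_2$ has fixed direction for some $s\in(0,1)$. This proves the claim.

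**Step IV: $1<p<\infty$, all rows.** We may assume $A\not\equiv0$. If the vectors $c_k$ of the nonzero rows are all parallel, then $A(x)=v(x)c^\top$. Replacing $\xi$ by $c^\top\xi$ gives a problem with $m=1$ and the same $G$ and $\varphi$, so Step I applies.

Otherwise, join two nonzero rows when their vectors $c_k$ are independent. This graph is complete multipartite with at least two parts, so it is connected. By Step III, all the $\alpha_k$ are proportional. Hence $A$ has fixed direction, and the pair is cellwise affine. ∎

For $p>1$, all the cases admitted by Theorem 5 have explicit formulations. Taking $N=1$ gives those for sDFO (2).

**Corollary 2.** Under the conditions of Theorem 2, DFO (1) amounts to minimizing $\frac1N\sum_jt_j$ over $x\in\mathcal X$, subject to the following constraints for all $j\in[N]$.

(i) Let $p=\infty$, with $I$ as in Corollary 1. Let $L_i\ge\max_{\mathcal X}|\alpha_i|$ for $i\in I$, and let $\epsilon_i\in\{\pm1\}$ be the sign of column $i\notin I$. With $z\in\{0,1\}^I$, the constraints are

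$$t_je\ge A(x)\zeta^j+b(x)+\sum_{i\in I}\eta_{ij}c^i-\theta\sum_{i\notin I}\epsilon_iA^i(x),$$

$$|\eta_{ij}|\le\theta\min\{\alpha_i(x)+2L_iz_i,\ -\alpha_i(x)+2L_i(1-z_i)\}\qquad(i\in I).$$

(ii) Let $1<p<\infty$. If $A=\alpha C$, take the better of the two convex programs, indexed by $\epsilon=\pm1$, with

$$t_je\ge A(x)\zeta^j+b(x)+C\eta^j,\qquad\|\eta^j\|_p\le\epsilon\theta\alpha(x).$$

If $A=vc^\top$ with $v\geq0$, the constraints are $t_je\ge A(x)\zeta^j+b(x)-\theta\|c\|_*v(x)$.

*Proof.* For a column of fixed sign, $\xi_i=-\epsilon_i\theta$ minimizes all pieces at once. Likewise, $c^\top\xi=-\theta\|c\|_*$ does so when $A=vc^\top$. In the other cases, substitute $\eta_i=\alpha_i(x)\xi_i$ or $\eta=\alpha(x)\xi$. The choice of $z_i$ or $\epsilon$ selects the sign of $\alpha_i(x)$ or $\alpha(x)$, and this sign is common to all samples. ∎

For the concave loss, in which the maximum in (3) is replaced by a minimum, individual instances can be classified. The objective is [9, Section 4.1]

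$$\frac1N\sum_{j\in[N]}\min_{k\in[K]}\big[a_k(x)^\top\zeta^j+b_k(x)-\theta\|a_k(x)\|_*\big].\tag{7}$$

Call piece $k$ *active* if, for some $j$, it attains the minimum on a nonempty open subset of $\mathcal X$.

**Proposition 2.** For $1<p<\infty$, objective (7) is MICP-R if and only if $a_k$ has fixed direction for every active $k$.

*Proof.* Suppose (7) is MICP-R and $k$ is active for sample $j$. By Lemma 2, (7) is affine on some open ball on which $k$ attains the $j$th minimum. All summands are concave, so the $j$th is affine on that ball. Now (5) applies.

Conversely, for each $j$ the active pieces attain the minimum on a dense subset of $\mathcal X$, and hence on all of $\mathcal X$. If their slopes have fixed direction, (7) is piecewise affine on $\mathcal X$, and Lemma 2 applies. ∎

### 4.2 DFO (1) with Finite Support

Let the support be $\{\xi^1,\dots,\xi^N\}$, and let $\mathcal P$ be any nonempty set of probability vectors.

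**Proposition 3.** The objective of DFO (1) is MICP-R for all $\mathcal X$ and all MICP-R functions $Q(\cdot,\xi^j)$ if and only if the closed convex hull of $\mathcal P$ is a polytope.

*Proof.* Passing to the closed convex hull does not change the objective, so sufficiency is [9, Theorem 6].

For necessity, take $\mathcal X=[-1,1]^N$ and $Q(x,\xi^j)=x_j$. By Lemma 2 and positive homogeneity, $\inf_{\pi\in\mathcal P}\pi^\top x$ is a minimum of finitely many linear functions. The closed convex hull of $\mathcal P$ is then the convex hull of their coefficient vectors. ∎

## 5 Conclusion

For convex piecewise affine losses, cellwise affinity is the weakest condition on the slopes that guarantees MICP-R, both over tame uncertainty sets and over type-$\infty$ Wasserstein balls. The criterion quantifies over intercepts, so a particular instance can be representable even when it fails. We have not classified such instances. Wasserstein balls of finite type, where the samples share one transport budget, are a natural next case.
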